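# Farkas–Minkowski Systems in Mixed-Integer Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an infinite linear system in which finitely many variables must be integers. We characterize when every continuous convex inequality valid for its mixed-integer solutions is valid for those of a finite subsystem, and we do the same for linear inequalities. The criterion involves one convex cone for each rational affine subspace of the integer variables. It requires no consistency, boundedness or rationality of the system. Without integer variables it reduces to the closed cone theorem of Goberna, López and Pastor. For the gradient cuts of finitely many convex polynomials with rational coefficients, only the feasible fibres have to be examined. For such cuts the property always holds if all variables are integer, and it is undecidable if one variable is continuous.

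## 1. Introduction

Let $Y$ be a real Hausdorff locally convex space, let $p\ge 0$, and put
$$E=\mathbb R^p\times Y,\qquad X=\mathbb Z^p\times Y.$$
We write $x=(z,y)$ and $\pi(x)=z$. Affine functions on $E$ are understood to be continuous, and a bar over a set of them denotes closure for pointwise convergence (weak\* closure).

Let $\sigma=\{f_t(x)\ge0,\ t\in T\}$ be any system with the $f_t$ affine, and let $S$ be its solution set in $E$. The letter $J$ always denotes a finite subset of $T$, and $S_J$ is the solution set of the corresponding subsystem.

A relation $\varphi(x)\ge0$ is a *consequence over $X$* if it holds on $S\cap X$. It is a *finite consequence* if it holds on $S_J\cap X$ for some $J$.

The system is *Farkas–Minkowski (F-M) over $X$* if every consequence over $X$ with $\varphi:E\to\mathbb R$ convex and continuous is finite. It is *linearly F-M over $X$* if this holds for affine $\varphi$. The two notions agree for $p=0$, but not in general.

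Let $K$ be the convex cone generated by the $f_t$ and the constant $1$. Goberna, López and Pastor [11, Theorem 3.1] proved that, for $p=0$ and $Y=\mathbb R^n$, a consistent system is linearly F-M if and only if $K$ is closed. This condition also governs linear and convex systems in locally convex spaces [7, 8, 16, 22], always with continuous variables.

With integer variables, the results known to us are sufficient conditions. Finite outer approximations exist for bounded integer variables under constraint qualifications in the fibres [9, 10, 17, 20], and [17] gives an example where none exists. An attained optimum has finite certificates under suitable hypotheses [3, 5]. Infinite families of convex sets with a bounded member are treated in [1, Lemma 8].

Theorem 3.1 below gives necessary and sufficient conditions for both properties, for every $p$ and every $Y$. For $p>0$, closedness of $K$ is in general neither necessary nor sufficient. Sections 4 and 5 contain applications in finite dimension.

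A *flat* is the affine hull of a nonempty subset of $\mathbb Z^p$. There are countably many flats, and each is defined by finitely many equations with integer coefficients. For a flat $H$ and a set $C\subset E$ we put
$$C^H=C\cap(H\times Y),\qquad D_H=\{d\in\mathbb Z^p: d'z\text{ is not constant on }H\},$$
$$L_H=\{\text{affine functions vanishing on }H\times Y\},\qquad K_H=K+L_H .$$
If $H=\{z\}$ we write $C^z$, $L_z$, $K_z$, and we call $S^z$ a *fibre*.

The notation of convex analysis follows [19].

## 2. Characterization of Finite Consequence Relations

We use the Farkas lemma in its finite and infinite forms (see [7, 22] and [11, Theorem 2.1]). Applied to $\sigma$ together with the equations of $H$, they read as follows.

**(F1)** Each $f\in K_H$ is nonnegative on some $S_J^H$. If $S_J^H\ne\emptyset$, every affine function nonnegative on it belongs to $K_H$. If $S_J^H=\emptyset$, then $-1\in K_H$.

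**(F2)** Each $f\in\overline K_H$ is nonnegative on $S^H$. If $S^H\neq\emptyset$, every affine function nonnegative on it belongs to $\overline K_H$. If $S^H=\emptyset$, then $-1\in\overline K_H$.

The flat $H$ is called *critical* if the following conditions hold:

**(C1)** Every affine function $e$ of $z$ alone such that $e,-e\in K_H$ belongs to $L_H$.

**(C2)** There are no $d\in D_H$ and $\gamma\in\mathbb R$ such that both $\gamma+d'z$ and $\gamma-d'z$ belong to $K_H$.

We denote by $B_H$ the set of affine functions $f$ such that
$$\gamma+d'z+\mu_1f\in K_H\quad\text{and}\quad\gamma-d'z+\mu_2f\in K_H$$
for some $d\in D_H$, $\gamma\in\mathbb R$ and $\mu_1,\mu_2\ge0$. For such an $f$, the inequality $f\le 0$ and finitely many constraints bound a nonconstant integer form on $H$.

Condition (C1) implies $-1\notin K_H$. For a point $z\in\mathbb Z^p$ we have $B_z=\emptyset$, and $\{z\}$ is critical exactly when $-1\notin K_z$.

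These definitions have a geometric counterpart. A convex set $P\subset H$ is *wide* in $H$ if $\operatorname{aff}P=H$ and $d'z$ is unbounded on $P$ for every $d\in D_H$. A subset of $H$ is *thin* in $H$ if its integer points are covered by finitely many flats (possibly none) properly contained in $H$. Subsets and finite unions of thin sets are thin.

**Lemma 2.1.** *Let $P$ be a convex subset of a flat $H$.*

(a) *If $P$ is wide, then $\operatorname{ri}P$ contains an integer point.*

(b) *If $P$ is not wide, then $P$ is contained in a thin set of the form $\{z\in H:|e(z)|\le\gamma\}$, with $e$ affine and $\gamma\ge0$.*

*Proof.* (a) This is clear if $H$ is a point. Otherwise a unimodular affine change of coordinates identifies $H$ with $\mathbb R^k$ and its integer points with $\mathbb Z^k$. Khinchin's flatness theorem (see [14]) gives a constant $\omega_k$ such that every convex body in $\mathbb R^k$ without integer points has width at most $\omega_k$ along some nonzero integer vector.

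Write $\operatorname{ri}P$ as the union of convex bodies $P_1\subset P_2\subset\cdots$ with nonempty interior. If none contains an integer point, each $P_j$ has such a vector $d_j$. Only finitely many integer vectors give width at most $\omega_k$ on $P_1$, so some $d$ occurs infinitely often. Then $d'z$ is bounded on $P$, a contradiction.

(b) If $\operatorname{aff}P\ne H$, take $\gamma=0$ and an $e$ that vanishes on $P$ but not identically on $H$. The integer points of $H\cap\{e=0\}$, if any, span a flat properly contained in $H$. If $\operatorname{aff}P=H$, then $|d'z|\le\gamma$ on $P$ for some $d\in D_H$ and $\gamma\ge 0$. Take $e=d'z$ and apply the preceding observation to each of the finitely many integer values of $e$ in $[-\gamma,\gamma]$. □

This dichotomy is known. It underlies Lenstra's algorithm [15], and Xu, Wei and Yu [21, Lemmas 2.2 and 2.3] use it in a similar form to study representability. We shall apply it to all finite subsystems simultaneously.

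**Lemma 2.2.** *Let $G\subset E$ meet $S_J\cap X$ for every $J$. Then there is a flat $H$ such that none of the sets $\pi(S_J^H\cap G)$ is thin in $H$.*

*Proof.* Consider the flats $H$ such that $S_J^H\cap G\cap X\ne\emptyset$ for every $J$. The space $\mathbb R^p$ is one of them. Choose one of least dimension.

Suppose that the integer points of $\pi(S^H_{J_0}\cap G)$ are covered by flats $H_1,\dots,H_r$ properly contained in $H$. By minimality there are $J_i$ with $S^{H_i}_{J_i}\cap G\cap X=\emptyset$. For $J=J_0\cup\dots\cup J_r$ we get $S_J^H\cap G\cap X=\emptyset$, a contradiction. □

**Lemma 2.3.** (a) *A flat $H$ is critical if and only if $\pi(S_J^H)$ is wide in $H$ for every $J$.*

(b) *Let $H$ be critical and $f$ affine. Then $f\notin K_H\cup B_H$ if and only if $\pi(S_J^H\cap\{f<0\})$ is wide in $H$ for every $J$.*

*Proof.* (a) By (F1), condition (C1) fails exactly when some $\pi(S_J^H)$ is empty or has affine hull smaller than $H$. If (C1) holds, then (F1) also shows that (C2) fails exactly when some $d'z$, $d\in D_H$, is bounded on some $S_J^H$.

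(b) Put $C_J=S_J^H\cap\{f<0\}$. If $f\in K_H$, some $C_J$ is empty. If $f\in B_H$, then $|d'z|\le\gamma$ on some $C_J$, with $d$ and $\gamma$ as in the definition of $B_H$. In both cases $\pi(C_J)$ is not wide.

Now let $f\notin K_H\cup B_H$ and fix $J$. Since $S_J^H\neq\emptyset$ and $f\notin K_H$, (F1) gives a point $x^0\in C_J$. Every segment from $x^0$ to a point of $S_J^H$ has an initial piece in $C_J$. Hence $\operatorname{aff}C_J=\operatorname{aff}S_J^H$, and so $\operatorname{aff}\pi(C_J)=H$.

Suppose that $|d'z|\le\gamma$ on $C_J$ for some $d\in D_H$. Taking limits along the same segments extends this bound to $S_J^H\cap\{f\le0\}$. Then (F1), applied to the system enlarged by $-f\ge0$, gives $f\in B_H$, which is false. So $\pi(C_J)$ is wide. □

Let $V$ be the cone of affine $f$ such that $f\ge0$ is a consequence over $X$. Let $V_0\subset V$ be the cone of those for which it is a finite consequence.

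**Theorem 2.4.** *For every system $\sigma$,*
$$V=\bigcap_{z\in\mathbb Z^p,\ -1\notin\overline K_z}\overline K_z,\qquad\qquad V_0=\bigcap_{H\ \mathrm{critical}}(K_H\cup B_H).$$
*An intersection over an empty family is the space of all affine functions.*

*Proof.* The first formula is (F2), applied to each fibre.

If $f\notin K_H\cup B_H$ for a critical $H$, Lemmas 2.3(b) and 2.1(a) give, for every $J$, a point of $S_J\cap X$ where $f<0$. Thus $f\notin V_0$.

Conversely, let $f\notin V_0$. Lemma 2.2 with $G=\{f<0\}$ and Lemma 2.1(b) give a flat $H$ in which all the sets $\pi(S_J^H\cap\{f<0\})$ are wide. The larger sets $\pi(S_J^H)$ are then wide too. By Lemma 2.3, $H$ is critical and $f\notin K_H\cup B_H$. □

The case $f=-1$ says that all finite subsystems have solutions in $X$ if and only if a critical flat exists.

## 3. Systems of Farkas–Minkowski over the Mixed-Integer Points

**Theorem 3.1.** *For every system $\sigma$, the following statements are equivalent:*

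(i) *$\sigma$ is F-M over $X$.*

(ii) *Every consequence $\varphi\ge0$ over $X$, with $\varphi$ a maximum of finitely many affine functions, is finite.*

(iii) *$\overline K_H\subset K_H\cup B_H$ for every critical flat $H$.*

*Moreover, $\sigma$ is linearly F-M over $X$ if and only if*
$$\bigcap_{z\in\mathbb Z^p,\ -1\notin\overline K_z}\overline K_z\ \subset\ K_H\cup B_H\qquad\text{for every critical flat }H.$$

*Proof.* The last assertion follows from Theorem 2.4, and (i) clearly implies (ii).

Assume (ii). Let $H=\{z:d_i'z=k_i,\ i=1,\dots,r\}$ be critical, with integer $d_i$ and $k_i$, and let $f\in\overline K_H$. Define
$$\varphi(x)=\max\{f(x),\ |d_1'z-k_1|-1,\ \dots,\ |d_r'z-k_r|-1\}.$$
A point of $X$ satisfies $\varphi<0$ exactly when $z\in H$ and $f<0$. By (F2), $\varphi\ge0$ is a consequence over $X$. Hence, for some $J$, the set $\pi(S_J^H\cap\{f<0\})$ has no integer point. It is not wide by Lemma 2.1(a), so $f\in K_H\cup B_H$ by Lemma 2.3(b). This proves (iii).

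Assume (iii). Suppose that $\varphi\ge0$ is a consequence over $X$ that is not finite, with $\varphi$ convex and continuous. The set $G=\{\varphi<0\}$ is open and convex. Lemma 2.2 gives a flat $H$ such that
$$\pi(S_J^H\cap G)\ \text{ is not thin in }H,\ \text{ for every }J.\tag{1}$$
These sets are wide by Lemma 2.1(b), so $H$ is critical by Lemma 2.3(a).

We claim that, *if $U\subset E$ is open, convex and disjoint from $S^H$, then $\pi(S_J^H\cap U)$ is thin for some $J$.* We may assume $U\ne\emptyset$. There is an $f\in\overline K_H$ that is negative on $U$. Indeed, by (F2), we can take $f=-1$ if $S^H=\emptyset$, and otherwise an affine function separating $S^H$ from the open set $U$. By (iii) and Lemma 2.3(b), some $\pi(S_J^H\cap\{f<0\})$ is not wide. This set is thin and contains $\pi(S_J^H\cap U)$, which proves the claim.

The convex set $\pi(S^H\cap G)$ has no integer point, because $\varphi\geq 0$ on $S\cap X$. By Lemma 2.1 it lies in a thin set $\Sigma=\{z\in H:|e(z)|\le\gamma\}$. Therefore the open convex sets
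$$U_1=G\cap\{e(z)>\gamma\},\qquad U_2=G\cap\{e(z)<-\gamma\}$$
are disjoint from $S^H$. Apply the claim to both, and let $J$ be the union of the two index sets. Then
$$\pi(S_J^H\cap G)\subset\Sigma\cup\pi(S_J^H\cap U_1)\cup\pi(S_J^H\cap U_2).$$
The right side is thin, contrary to (1). □

For $p=0$ the only flat is a point, and both conditions say that $K$ is closed or contains $-1$. For consistent systems in $\mathbb R^n$ this is [11, Theorem 3.1]. For any $p$, the zero-dimensional flats in (iii) show that an F-M system over $X$ has $K_z$ closed whenever $-1\notin K_z$.

**Corollary 3.1.1.** *Each of the following conditions implies that $\sigma$ is F-M over $X$:*

(i) *$K_H$ is closed for every critical flat $H$.*

(ii) *Some $\pi(S_J)$ is bounded, and $K_z$ is closed for every $z\in\mathbb Z^p$ with $-1\notin K_z$.*

(iii) *$Y=\mathbb R^q$, the set $\{f_t:t\in T\}$ is nonempty and compact, and*
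$$m_H:=\sup_{x\in H\times Y}\ \inf_{t\in T}f_t(x)\neq0\quad\text{for every flat }H.$$

(iv) *$Y=\mathbb R^q$, $S\ne\emptyset$, $K$ is closed, and for every flat $H$ the set $H\times Y$ either meets $\operatorname{ri}S$ or has positive distance from $S$.*

*Proof.* Case (i) is immediate from the theorem, and we reduce the others to it.

(ii) By Lemma 2.3(a), only points can be critical.

(iii) Let $M$ be the convex hull of the $f_t$, which is compact. If $m_H>0$, all members of $M$ are positive at one point of $H\times Y$. The image of $\operatorname{conv}(M\cup\{1\})$ modulo $L_H$ is then a compact convex set not containing $0$. It generates a closed cone [19, Corollary 9.6.1], whose inverse image is $K_H$.

If $m_H<0$, the minimax theorem [19, Corollary 37.3.2] gives $f\in M$ with $\sup_{H\times Y}f<0$. Such an $f$ is a negative constant on $H\times Y$. Hence $-1\in K_H$, and $H$ is not critical.

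(iv) By (F2), $K$ consists of all affine functions nonnegative on $S$. If the distance is positive, strong separation gives $f\in K$ with $\sup_{H\times Y}f<0$, so $H$ is not critical.

Suppose that $H\times Y$ meets $\operatorname{ri}S$, and let $f\in\overline K_H$. Then $f\ge0$ on $S^H$. The multiplier theorem [19, Theorem 28.2] gives $\ell\in L_H$ with $f+\ell\ge0$ on $S$. Thus $f\in K_H$. □

Condition (iii) is a mixed-integer counterpart of Haar's condition, which appears in [11, Corollary 3.1.1].

**Corollary 3.1.2.** *Let $Y=\mathbb R^q$, and let $S$ be nonempty and bounded. Then the two F-M properties over $X$ are equivalent. They hold if and only if $K_z$ is closed for every $z\in\mathbb Z^p$ with $S^z\ne\emptyset$.*

*Proof.* Every unit vector is a direction of strict decrease for some $f_t$. By compactness of the sphere, some $S_J$ has no recession direction and is therefore compact. Consequently, if $S^z=\emptyset$, a finite subsystem already has an empty fibre over $z$, and $-1\in K_z$. The stated condition thus implies the F-M property by Corollary 3.1.1(ii).

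It remains to deduce the condition from the linear property. Let $w\in\mathbb Z^p$ with $S^w\ne\emptyset$, and let $f\in\overline K_w$. Choose a minimizer of $f$ in each of the finitely many nonempty fibres, and let $Q\subset S$ be their convex hull. Since $f\ge0$ on the nonempty polytope $Q^w$, the finite Farkas lemma gives $\ell\in L_w$ with $f+\ell\ge0$ on $Q$. As $\ell$ is constant on each fibre, $f+\ell\in V$. The flat $\{w\}$ is critical, so $V=V_0\subset K_w$. Hence $f\in K_w$. □

The following examples rule out the natural simplifications of Theorem 3.1.

**Example 1.** The system $\{tz\ge1,\ t\in\,]1,2]\}$, taken from [11], has a nonclosed $K$, and the flat $\mathbb R$ is critical. It is nevertheless F-M over $\mathbb Z$, since $2z\ge1$ has the same integer solutions. So $B_H$ cannot be omitted.

**Example 2.** Over $\mathbb Z^2$, consider
$$s^2z_1+t^2z_2\ge2st,\qquad s^2+t^2=1 .$$
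Here $S=\{z_1>0,\ z_1z_2\ge1\}$. The coefficient set is compact and $(2,2)$ is a strict solution, so $K$ is closed [11, Corollary 3.1.1]. Each $K_z$ is a closed half-space or the whole space. Yet the consequence $z_2\ge1$ is not finite, because any finite subsystem is satisfied by $(k,0)$ for large $k$. So flats of intermediate dimension cannot be omitted.

**Example 3.** Over $\mathbb Z^3$, consider
$$0\le w\le1,\qquad s^2w+t^2u\ge2st\,v,\quad s^2+t^2=1.\tag{2}$$
Here $S=\{0\le w\le1,\ u\ge0,\ v^2\le wu\}$. Every finite subsystem holds on $\{w=0,\ u\ge c|v|\}$ for some $c>0$. Hence the consequence $\max\{w-1,-v\}\ge0$ is not finite.

Now let $f=c_0+c_1w+c_2u+c_3v\in V$. The points $(w,u,v)=(1,k^2,k)$ show that either $c_2=c_3=0$ or $c_2>0$. In the first case $f\ge0$ follows from $0\le w\le1$. In the second, choose $\varepsilon>0$ with $\varepsilon|c_3|<c_2$. Up to scaling, the constraints
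$$0\le w\le 1,\qquad u\ge0,\qquad \pm v\le\varepsilon u+w/(4\varepsilon)$$
belong to (2), and they leave a bounded part of $\{f\le0\}$. The finitely many remaining integer points with $f<0$ are removed by finitely many further constraints. So (2) is linearly F-M over $\mathbb Z^3$, but not F-M.

**Example 4.** Closedness of $V_0$ does not imply even the linear property. In (2) put $v=z_1-\sqrt2z_2-\frac12$, with $w,z_1,z_2$ integer and $u$ real. The values of $v$ on $X$ are nonzero and dense in $\mathbb R$. Thus $w\ge1$ is a consequence, and it is not finite.

Let $f\in V_0$. For some $c>0$, it is nonnegative at the points of $X$ in $\{w=0,\ u\ge c|v|\}$ and in $\{w=1,\ u\ge v^2\}$. There are integer points with $|v|\le1$ and $z_2\to\pm\infty$, so $f$ depends only on $(w,u,v)$. By density, $f\ge0$ on both sets, and their convex hull contains $S$. As in Example 2, $K$ is closed, so $f\in K$. Therefore $V_0=K$ is closed.

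## 4. Farkas–Minkowski Systems in Linearly Constrained Mixed-Integer Programming

From now on $Y=\mathbb R^q$, $n=p+q$ and $h=2^p(q+1)$. We use the mixed-integer Helly theorem of Hoffman [12] and Averkov and Weismantel [2]: if finitely many convex subsets of $\mathbb R^n$ have no common point in $X$, then the same is true of some subfamily with at most $h$ members. The usual argument converts Theorem 3.1 into a statement on optimal values.

**Theorem 4.1.** *Condition* (iii) *of Theorem 3.1 holds if and only if, for every convex $\varphi:\mathbb R^n\to\mathbb R$, there is a $J$ with $|J|\le h$ and*
$$\inf_{S\cap X}\varphi=\inf_{S_J\cap X}\varphi .$$
*In that case, if $S\cap X\ne\emptyset$, one can take $|J|\le h-1$. The infimum need not be attained.*

*Proof.* The equality of values clearly implies the F-M property. Conversely, assume this property and let $\alpha$ be the left side.

If $\alpha=-\infty$, take $J=\emptyset$. If $\alpha=+\infty$, then $-1\ge0$ is a finite consequence, and the Helly theorem applies directly. Otherwise $\varphi-\alpha\ge0$ is a finite consequence. Apply the Helly theorem to the constraints involved and the set $\{\varphi<\alpha\}$. The resulting subfamily must include the latter set, since $S\cap X\ne\emptyset$. □

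Although the criterion involves infinitely many flats, it holds generically in two common situations.

**Theorem 4.2.** (I) *If $\{f_t:t\in T\}$ is nonempty and compact, then $\{f_t(x)+\varepsilon\ge0,\ t\in T\}$ is F-M over $X$ for all but countably many $\varepsilon\in\mathbb R$.*

(II) *If $S\neq\emptyset$ and $K$ is closed, then $\{f_t(z+v,y)\ge0,\ t\in T\}$ is F-M over $X$ for Lebesgue-almost every $v\in\mathbb R^p$.*

*Proof.* (I) Corollary 3.1.1(iii) applies unless $\varepsilon=-m_H$ for some flat $H$.

(II) Translation preserves closedness of $K$. Fix a flat $H=w+W$, with $W$ a linear subspace. Let $\rho(x)$ be the orthogonal projection of $\pi(x)$ on $W^\perp$, and put $c(v)=\rho(w+v,0)$.

The set $(H+v)\times Y$ meets $\operatorname{ri}S$ if $c(v)\in\operatorname{ri}\rho(S)=\rho(\operatorname{ri}S)$. It has positive distance from $S$ if $c(v)\notin\operatorname{cl}\rho(S)$. The remaining $v$ are those for which $c(v)$ lies on the relative boundary of $\rho(S)$. They form a null set, because $c$ is affine and onto $W^\perp$. Discard these sets for all flats and apply Corollary 3.1.1(iv). □

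The exceptional set in (I) can be dense. Over $\mathbb Z^2\times\mathbb R$ take
$$f_t=z_1-\sqrt2z_2-\cos t-y\sin t,\qquad t\in[0,2\pi].$$
If $\varepsilon=1-z_1+\sqrt2z_2$ with $z\in\mathbb Z^2$, the fibre over $z$ is $\{y=0\}$. Every finite subsystem admits all small $|y|$ in this fibre, so the property fails.

## 5. Farkas–Minkowski Systems in Nonlinear Mixed-Integer Programming

Let $g_1,\dots,g_m$ be convex polynomials on $\mathbb R^n$. In this section $\sigma$ is their *gradient system*
$$\ell_{i,u}(x):=g_i(u)+\nabla g_i(u)'(x-u)\le0,\qquad i=1,\dots,m,\quad u\in\mathbb R^n .$$
Its solution set is $S=\{x:g_i(x)\le0,\ i=1,\dots,m\}$. For $p=0$, the F-M property of this system is the constraint qualification Q of [11]. We show that, for rational coefficients, the flats of positive dimension impose no further condition.

We use the theorem of Belousov and Klatte [6]: a convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there. For a nonempty affine set $A\subset\mathbb R^n$, let $K(A)$ be the sum of $K$ and the space of affine functions vanishing on $A$.

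**Lemma 5.1.** (a) *If $S\cap A=\emptyset$, then $-1\in K(A)$.*

(b) *If some point of $S\cap A$ satisfies $g_i<0$ for every $g_i$ that is not affine on $A$, then $K(A)$ is closed.*

*Proof.* (a) Minimize $s$ subject to $x\in A$ and $g_i(x)\le s$ for all $i$. By [6] there is a solution $(u,s^*)$, and $s^*>0$. The Kuhn–Tucker conditions give $\lambda_i\ge0$ with $\sum_i\lambda_i\ell_{i,u}=s^*$ on $A$. Hence $-s^*\in K(A)$.

(b) Let $f$ be affine and nonnegative on $S\cap A$. By [6] it has a minimizer $u$ there. The hypothesis guarantees Kuhn–Tucker multipliers [19, Theorems 28.2 and 28.3], so there are $\lambda_i\ge0$ with
$$f+\sum_i\lambda_i\ell_{i,u}=f(u)\ge0\quad\text{on }A.$$
Thus $K(A)$ is the closed cone of all affine functions nonnegative on $S\cap A$. □

The next lemma rests on the rationality of recession cones, an idea used in integer programming by Bank and Mandel [4].

**Lemma 5.2.** *Let $C\ne\emptyset$ be defined by finitely many convex polynomial inequalities $g\le0$ with rational coefficients. Then the space of linear forms bounded on $C$ has a rational basis.*

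*Proof.* Let $g$ be one of the polynomials. If $g$ is bounded above on a half-line with direction $r$, it is affine on the whole line, with nonpositive slope. It then has that same constant slope on all parallel lines [19, Theorem 8.8]. Hence the recession cone of $C$ is
$$R=\{r:\ \nabla g(x)'r=\nabla g(0)'r\le0\ \text{ for all }x\text{ and all }g\}.$$
Comparing coefficients shows that $R$ is a rational polyhedral cone.

We argue by induction on the number of inequalities. Suppose first that all the slopes $\nabla g(0)'r$ vanish on $R$; this includes the case of no inequalities. Then $R$ is a rational subspace, and $C$ is the sum of $R$ and the compact set $C\cap R^\perp$. The bounded forms are those in $R^\perp$.

Otherwise choose $r\in R$ with some negative slope, and delete the inequalities whose slope along $r$ is negative. The remaining ones define $C+\mathbb Rr$. A form bounded on $C$ vanishes at $r$, so $C$ and $C+\mathbb Rr$ have the same bounded forms. The induction hypothesis applies. □

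**Theorem 5.3.** *Let $g_1,\dots,g_m$ be convex polynomials with rational coefficients. Their gradient system is F-M over $X$ if and only if $K_z$ is closed for every $z\in\mathbb Z^p$ with $S^z\ne\emptyset$.*

*Proof.* Necessity follows from Theorem 3.1. For sufficiency we fix a critical flat $H$ and prove, in three steps, that $K_H$ is closed.

(i) *The set $\pi(S^H)$ is wide in $H$.* Since $-1\notin K_H$, Lemma 5.1(a) gives $S^H\ne\emptyset$.

Suppose that $|d'z|<\gamma$ on $S^H$ for some $d\in D_H$. Lemma 5.1(a), with $A=(H\times Y)\cap\{d'z=\gamma\}$, gives
$$-1=k+\nu(\gamma-d'z),\qquad k\in K_H,\ \nu\in\mathbb R .$$
Evaluation at a point of $S^H$ shows that $\nu<0$. Hence $\gamma-d'z=(k+1)/|\nu|\in K_H$. The same argument for $-d$ gives $\gamma+d'z\in K_H$, which contradicts (C2).

By Lemma 5.2, the forms in $z$ alone that are bounded on $S^H$ have an integer basis, since they form the intersection of two rational subspaces. No member of this basis lies in $D_H$, so all these forms are constant on $H$. Therefore $\operatorname{aff}\pi(S^H)=H$, and $\pi(S^H)$ is wide.

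(ii) *For $A=\operatorname{aff}S^H$ we have $K_H=K(A)$.* By Lemma 2.1(a) there is an integer point $w\in\operatorname{ri}\pi(S^H)$. Write $A=\{e_1=\dots=e_r=0\}$ with the $e_j$ affine. By (F2) and the hypothesis, $\pm e_j\in\overline K_w=K_w$. So (F1) gives a $J$ with $S_J^w\subset A$.

Let $x\in S_J^H$. For small $\delta>0$ there is $x^1\in S^H$ with $\pi(x^1)=w+\delta(w-\pi(x))$. Then
$$\frac{\delta x+x^1}{1+\delta}\in S_J^w\subset A .$$
Since $x^1\in A$, it follows that $x\in A$. Thus $S_J^H\subset A$. By (F1), every affine function vanishing on $A$ belongs to $K_H$. The inclusion $K_H\subset K(A)$ holds because $A\subset H\times Y$.

(iii) *The cone $K(A)$ is closed.* Take $x^0\in\operatorname{ri}S^H$. If $g_i(x^0)=0$, the convex function $g_i$ attains its maximum over $S^H$ at a relative interior point. It therefore vanishes on $S^H$ and, being a polynomial, on $A$. So Lemma 5.1(b) applies.

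Corollary 3.1.1(i) completes the proof. □

**Corollary 5.3.1.** *Let $g_1,\dots,g_m$ be convex polynomials with rational coefficients. Suppose that every nonempty fibre $S^z$ has a point where $g_i<0$ for all $i$ such that $g_i(z,\cdot)$ is not affine. Then the gradient system is F-M over $X$.*

*In particular this is always so when $q=0$. In that case, for every convex $\varphi:\mathbb R^p\to\mathbb R$, the constraints can be replaced by at most $2^p$ gradient cuts without changing the infimum of $\varphi$ over the feasible integer points.*

*Proof.* Combine Lemma 5.1(b) with Theorems 5.3 and 4.1. □

No boundedness or attainment is assumed here, and the pure integer case needs no constraint qualification.

For $p=0$ and rational coefficients, the F-M property of a gradient system is decidable by quantifier elimination, since Carathéodory's theorem gives a first-order description of $K$. With integer variables, the infinitely many conditions in Theorem 3.1 cannot be replaced by any algorithmic test. The reduction to quadratic equations below is classical; compare Jeroslow [13].

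**Corollary 5.3.2.** *There is a $p$ for which no algorithm decides, given finitely many convex polynomials of degree at most two with integer coefficients, whether their gradient system is F-M over $\mathbb Z^p\times\mathbb R$. The same holds for the linear property.*

*Proof.* By Matiyasevich's theorem [18], there is a polynomial equation with one parameter whose solvability in integers is undecidable as the parameter varies. Introduce unknowns for the intermediate sums and products, and use $2ab=(a+b)^2-a^2-b^2$. The equation becomes a system of linear equations with integer coefficients in $z=(\xi,\zeta)\in\mathbb Z^k\times\mathbb Z^k$, together with $\zeta_i=\xi_i^2$ for all $i$. Here $k$ does not depend on the parameter.

Put $\Delta(z)=\sum_i(\zeta_i-\xi_i^2)$. As constraints take the linear equations, each written as two inequalities, and
$$\xi_i^2-\zeta_i\le0\quad(i=1,\dots,k),\qquad y^2-\Delta(z)\le0 .$$

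If the equation has no solution, then $\Delta\ge1$ on every nonempty fibre. Corollary 5.3.1, with $y=0$, shows that the gradient system is F-M over $X$.

Suppose that there is a solution $z^0=(\xi^0,\zeta^0)$. The function $e(z)=\Delta(z)+\|\xi-\xi^0\|^2$ is affine, takes integer values on $X$, and vanishes at $z^0$. On $S\cap X$ we have $y^2\le e$, and hence $|y|\le e$. So $e+y\ge0$ is a consequence over $X$.

The cuts of the constraints not involving $y$ hold at every point $(z^0,y)$. A cut of the last constraint, taken at a point with last coordinate $\eta$, has value at most $2\eta y-\eta^2$ at $(z^0,y)$. It is thus satisfied for small $|y|$. Hence every finite subsystem has a solution $(z^0,y)$ with $y<0$, and the system is not linearly F-M over $X$. □

The rationality assumption in Theorem 5.3 and Corollary 5.3.1 cannot be dropped.

**Counterexample.** Over $\mathbb Z^3$ take $g=v^2-z_3$, where $v=z_1-\sqrt2z_2-\frac12$. Every $K_z$ is closed, since there are no continuous variables. As $v\ne0$ at integer points, $z_3\ge1$ is a consequence. The gradient cuts are $2\eta v-\eta^2\le z_3$, $\eta\in\mathbb R$. Any finite set of them holds when $z_3=0$ and $|v|$ is small enough, and such integer points exist. So the gradient system is not even linearly F-M over $\mathbb Z^3$.
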